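# Query Learning of Regular Tree Languages: Efficient Learners Cannot Avoid Dead States if NC¹ Contains Pseudorandom Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given small counter-examples, the algorithm of Drewes and Högberg learns a partial deterministic tree automaton with $n$ states and $d$ transitions using about $nd$ membership queries. We show that, if NC¹ contains pseudorandom functions, every polynomial-time learner needs $dn^{1-\varepsilon}$ such queries, for every $\varepsilon>0$. With subexponential security the bound becomes $nd/(\log n)^{O(1)}$. It holds over a fixed alphabet of any maximum rank $r\ge2$, for all $n\le d\le n^r$. It counts only queries that lead to the dead state, and it permits arbitrary hypotheses and polynomially many examples and equivalence queries. Assuming only one-way functions, we also prove a dichotomy for nonuniform polynomial-time learners from random examples: either no bound of the form $dn^{1-\varepsilon}$ can be achieved, or no membership queries are needed at all.

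## 1. Introduction

In query learning, an algorithm derives a description of an unknown language $U$ by questioning a teacher. Angluin [Ang] showed that regular string languages can be learned in polynomial time from membership and equivalence queries. Rivest and Schapire [RS] reduced the number of membership queries to $O(kn^2+n\log m)$, for $n$ states, $k$ letters, and counter-examples of length $m$.

Sakakibara [Sak] carried the method over to trees, in order to learn context-free grammars from structural data. His learner constructs a total automaton, most of whose transitions may involve the dead state. Drewes and Högberg [DH] showed how to construct the minimal partial automaton instead. If it has $n$ states and $d$ transitions, and counter-examples have size at most $m$, their learner asks at most
$$n(d+1)+(n+d)m \tag{1}$$
membership queries.

The leading term is the number of states times the number of transitions, since the target of each transition is found by up to $n$ experiments. These experiments may still lead to the dead state, even though the automaton under construction has none. We call a membership query *dead* if its tree does not occur as a subtree of any member of $U$. This article asks whether the product $nd$ is necessary, and whether a learner can avoid the dead state in its queries as well as in its result.

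Counting arguments cannot settle this. Over a fixed alphabet there are only $2^{O(d\log n)}$ possible targets. A learner with unlimited time and arbitrary hypotheses therefore needs only $O(d\log n)$ equivalence queries and no membership queries [Lit]. The lower bounds in [BDGW] and [KGV], and those for weighted tree automata in [MW], restrict or count the equivalence queries too. On the computational side, Kearns and Valiant [KV] showed under cryptographic assumptions that efficient learners need membership queries, but their result does not determine how many.

We prove two theorems. Both concern learners that receive random examples, may output any circuit, and only have to approximate $U$. Queries that are not dead are free of charge. Throughout, cryptographic security is meant against circuits.

1. Suppose that NC¹ contains pseudorandom functions, as it does if factoring Blum integers or the decisional Diffie–Hellman problem is hard [NR]. Let $r\ge2$ and $\varepsilon>0$. Over a fixed alphabet of maximum rank $r$, and for all large $n$ and $n\le d\le n^r$, every successful polynomial-time learner must ask $dn^{1-\varepsilon}$ dead queries. With subexponential security it must ask $nd/(\log n)^{O(1)}$. The same bounds hold for exact learning with equivalence queries (Theorem 4.4 and Corollary 4.5).

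2. Suppose only that one-way functions exist. If tree automata can be learned in polynomial time with $dn^{1-\varepsilon}$ dead queries for some $\varepsilon>0$, then over every fixed alphabet they can be learned in nonuniform polynomial time from random examples alone (Theorem 5.3). The converse is immediate for nonuniform learners. Thus, given one-way functions, hardness of learning from examples is both necessary and sufficient for ruling out such a saving.

We now describe the approach. Pitt and Warmuth [PW] observed that a small automaton can evaluate a complicated function of $x$ if its input contains many copies of $x$. A learner defeats this construction by asking about inputs whose copies differ. Angluin and Kharitonov [AK] prevented such attacks for devices that can detect every inconsistency. A deterministic tree automaton cannot do that, but it can compare secret fingerprints of the copies. This raises two problems.

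1. Fingerprints take fewer than $n$ values, so about $n$ queries suffice to find a collision. To reach $nd$, we must force the learner to find nearly $d$ collisions. We therefore compute fingerprints by a random transition table and attach a separate key to each entry. Each key is applied only to the part of the input read *after* its entry. A collision then compromises only the keys met before the two runs merge for good.

2. The examples depend on the table, and there may be enough of them to determine it. We must show that they do not help in finding collisions. In our construction, the key of an entry masks everything that depends on the value of that entry. The entries can therefore be analysed one at a time, so ordinary polynomial security suffices.

The construction relies on the size measure of [DH]. A partial automaton compares two fingerprints with $M$ possible values using just $M$ transitions, because all unequal pairs lead to the dead state.

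The paper is structured as follows. Section 2 collects the basic notions. Section 3 constructs the hard languages, and Section 4 proves the lower bound. Section 5 establishes the dichotomy, and Section 6 concludes the paper.

## 2. Trees, Learners, and Pseudorandom Functions

We write $[k]$ for $\{1,\dots,k\}$. Logarithms are binary. A quantity is *negligible* if it is $n^{-\omega(1)}$, and $\mathrm{negl}$ denotes such a quantity.

The set of trees over a ranked alphabet $\Sigma$ is $\mathrm T_\Sigma$. An *fta* is a partial deterministic bottom-up tree automaton $A=(\Sigma,Q,\delta,F)$. Its transition function extends to a partial function $\delta\colon \mathrm T_\Sigma\to Q$, and $L(A)=\{t\mid\delta(t)\in F\}$. An *$(n,d)$-language* is one recognized by an fta with at most $n$ states and $d$ transitions. Its minimal partial fta obeys the same bounds.

A tree is *live* with respect to $U$ if it is a subtree of a member of $U$. Otherwise it is *dead*, or a forbidden subtree in the terminology of [DH].

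**Example 2.1.** Consider leaves $a_1,\dots,a_k$, a binary symbol $f$, and a map $\pi\colon[k]\to[M]$. The language $\{f[a_i,a_j]\mid\pi(i)=\pi(j)\}$ needs at most $M+1$ states and $k+M$ transitions. Classifying each leaf by comparing it with one representative of every known class may take about $kM$ queries, nearly all of them dead. Nevertheless, $k$ counter-examples suffice, since each of them merges two classes. We need languages in which examples do not give away such equalities.

**Definition 2.2** (Learner). A *learner* over $\Sigma$ is a randomized algorithm that receives $n,d,m$ and runs in time polynomial in these numbers. There is an unknown $(n,d)$-language $U$ and an unknown distribution $\mathcal D$ on trees of size at most $m$.

The learner may draw trees from $\mathcal D$, labelled by membership in $U$. It may also query any tree, and is told whether that tree is in $U$ and whether it is dead. It outputs a Boolean circuit that classifies trees.

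Its *error* is the probability that this circuit misclassifies a fresh tree from $\mathcal D$, taken over the whole experiment. The learner is *successful* if its error is always at most $1/3$. A *nonuniform* learner also receives polynomially long advice depending only on $n,d,m$.

Reporting dead trees makes the teacher more helpful than usual, and hence only strengthens our lower bounds. For $r\ge2$ we use the alphabet
$$\Sigma_r=\{o^{(0)},\,0^{(1)},\,1^{(1)},\,!^{(1)},\,f^{(2)},\,h^{(r)}\}.$$

**Definition 2.3** (Pseudorandom Function). Let $\Phi(K,s)\in\{0,1\}$ be defined for $s\in\{0,1\}^\lambda$ and keys $K$ of length polynomial in $\lambda$, drawn from an efficiently samplable distribution. Suppose that $\Phi$ is in NC¹, i.e., has bounded fan-in circuits of depth $O(\log\lambda)$.

A choice $\lambda=\lambda(n)\ge\log^2n$ is *secure* if oracle circuits of size polynomial in $n$ have negligible advantage in distinguishing $\Phi(K,\cdot)$ from a random function.

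If $\Phi$ is pseudorandom in the ordinary sense, then $\lambda=\lceil n^\gamma\rceil$ is secure for every $\gamma>0$. If it is subexponentially secure, then a suitable power of $\log n$ is secure.

By Barrington's theorem [Bar], $\Phi$ is computed by an oblivious branching program of width 5 and length $\ell\le\lambda^a$, for a constant $a$. Each instruction of this program reads one predetermined bit of $(K,s)$ and updates a register with five values.

## 3. Hiding a Regular Tree Language

Throughout Sections 3 and 4, fix $r\ge2$, the function $\Phi$, and a secure $\lambda$ such that $\lambda^b\le n$, where $b=2a+11$. Let $n$ be large and $n\le d\le n^r$.

Let $N$ be the largest power of two not exceeding $n/8$. A *numeral* is a chain of $\log N$ symbols $0,1$ above the leaf $o$. An fta can identify all $N$ numerals using fewer than $n/4$ states and transitions.

Let $\Gamma$ be the largest power of two not exceeding $\min(d/n,N^{r-1})$, or $2$ if that is larger. Then
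$$\frac{d}{16^rn}\le\Gamma\le\frac{2d}{n},$$
and an element of $[\Gamma]$ can be written as $r-1$ numerals. Put
$$J=\lfloor\lambda/\log\Gamma\rfloor,\qquad L=J\ell,\qquad M=\lfloor n/(100LJ)\rfloor.$$

A *cell* is a triple $e=(j,y,c)\in[J]\times[M]\times[\Gamma]$, and $j$ is its *layer*. For every cell, independently choose a uniform value $\pi(e)\in[M]$ and a key $K_e$. A string $x=x_1\cdots x_J\in[\Gamma]^J$ determines a *path* of cells by
$$y_0=1,\qquad e_j(x)=(j,y_{j-1},x_j),\qquad y_j=\pi(e_j(x)).$$
Its fingerprint is $H(x)=y_J$, and its label is
$$\varphi(x)=\bigoplus_{j=1}^J\Phi\bigl(K_{e_j(x)},x_{>j}\bigr). \tag{2}$$
Here the suffix $x_{>j}=x_{j+1}\cdots x_J$ is written in binary and padded with zeros to length $\lambda$.

Running the branching program once for each term computes (2) in $L$ steps. The $\ell$ steps for the $j$th term form *section $j$*. The register now has ten values: one of the five program values, which is reset after each section, and the parity of the completed terms.

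Let $\mathit{bit}_i(x)$ be the bit read in step $i$. If this step is in section $j$, it is a bit of $K_{e_j(x)}$ or of the padded suffix $x_{>j}$. In either case it is constant or determined by the cell of $x$ in one fixed layer.

We now define an fta $A$. Besides numerals, it processes three kinds of trees.

- The *branch* $B_i(x)$, for $i\in[L]$, starts with $f[o,\langle i\rangle]$, where $\langle i\rangle$ is a numeral. For $j=1,\dots,J$, the tree $t$ built so far is extended to $h[t,\langle x_j\rangle]$, where $\langle x_j\rangle$ consists of $r-1$ numerals. After $j$ extensions the state is $(i,j,y_j,\beta)$. The bit $\beta$ is initially 0 and is set to $\mathit{bit}_i(x)$ in the appropriate layer.

- A *spine* is a tree $S_i$, where $S_0=o$ and $S_i=f[S_{i-1},B_i(x^i)]$ for strings $x^1,\dots,x^i$. Its state consists of $i$, the fingerprint $H(x^1)$, and the register after reading $\mathit{bit}_1(x^1),\dots,\mathit{bit}_i(x^i)$. For $i\ge2$, the transition at the root exists only if the fingerprints in its two arguments agree. A spine is *complete* if $i=L$. Its state is then final if the parity is 1.

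- The symbol $!$ leads from each of the preceding states, including those for numerals, to one additional final state.

Let $U=L(A)$. Because of the last item, a tree $t$ is live exactly if $\delta(t)$ is defined.

Let $t(x)$ be the complete spine with $x^1=\dots=x^L=x$. It is live, and it belongs to $U$ exactly if $\varphi(x)=1$. The distribution $\mathcal D$ is that of $t(x)$ for uniform $x$.

**Lemma 3.1.** *$U$ is an $(n,d)$-language, and every $t(x)$ has size at most $\lambda^b$.*

*Proof.* The number of states is at most $n/4+2L(J+1)M+10LM+1\le n/2$. There are at most

- $n/4$ transitions for numerals,
- $L\le n/100$ for starting branches,
- $2LJM\Gamma\le d/25$ for extending branches,
- $20LM\le n/10$ for spines, and
- $n/2$ for the symbol $!$.

Their sum is at most $d$. Finally, $|t(x)|=O(LJr\log n)\le\lambda^b$. □

The following game describes what a learner can find out about $U$.

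**Definition 3.2** (Collision Game). The *level* of two distinct strings $x,x'$ is the largest $j$ with $e_j(x)\ne e_j(x')$. A *player* is a randomized circuit of size polynomial in $n$ that makes requests of two kinds.

1. An *evaluation* of $x$ returns $\varphi(x)$.
2. A *test* of distinct $x,x'$ *fails* if $H(x)\ne H(x')$, and then returns nothing else. Otherwise it *reveals* the cells of both paths in all layers up to their level, together with the keys of these cells.

After its last request, the player receives a uniform $x$ and guesses $\varphi(x)$.

**Lemma 3.3.** *Suppose that a learner, possibly nonuniform, asks at most $q$ dead queries on input $(n,d,\lambda^b)$. Then there is a player with at most $q$ failed tests whose probability of guessing wrongly equals the learner's error on $(U,\mathcal D)$, averaged over $U$.*

*Proof.* The player runs the learner and produces examples by evaluating uniform strings. To guess $\varphi(x)$, it applies the learner's circuit to $t(x)$. It remains to answer membership queries.

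The shape of a query determines the answer unless the query is a spine, possibly below one symbol $!$. For a spine, the player tests the distinct consecutive pairs $x^i,x^{i+1}$ in order, stopping at the first failure. If a test fails, the query is dead. Thus there are at most $q$ failed tests.

If none fails, the query is live. Its membership is then clear unless it is a complete spine without $!$. In that case, let $p$ be the largest level of a tested pair, with $p=0$ if there was none.

For $j\le p$, the player knows $e_j(x^i)$ and its key for every $i$. To see this, move from branch $i$ towards a pair of level $p$. The cell in layer $j$ stays the same until the first pair of level at least $j$ is reached, and the test of that pair revealed it. Hence the player can compute the outputs of sections $1,\dots,p$.

In every layer $j>p$, all branches use the same cell and thus the same symbol. Section $j$ therefore outputs the $j$th term of (2) for $x^1$. The player obtains the parity of these terms by evaluating $\varphi(x^1)$ and removing its first $p$ terms, whose keys it knows. □

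## 4. Correctness and Complexity

We show that the construction forces the claimed number of dead queries. The first lemma will imply that a test succeeds for only a few values of any cell that matters to it.

For $s\in[\Gamma]^{J-j}$, let $H_s(y)$ be the final value obtained by starting with $y$ after layer $j$ and reading $s$. Put $X_0=8J\lambda$ and $X=6X_0^2$. Layer $j$ is *tame* if, for all $z\in[M]$ and all $s,s'\in[\Gamma]^{J-j}$,

1. at most $X_0$ values $y$ satisfy $H_s(y)=z$, and
2. if $s\ne s'$, at most $X$ values $y$ satisfy $H_s(y)=H_{s'}(y)$.

This property depends only on the values of $\pi$ in layers greater than $j$.

**Lemma 4.1.** *All layers are tame, except with negligible probability.*

*Proof.* Fix $s$ and $z$. For $j\le i\le J$, let $Y_i$ count the values after layer $i$ from which the rest of $s$ leads to $z$. Then $Y_J=1$. Given the layers greater than $i$, the variable $Y_{i-1}$ is binomial with parameters $M$ and $Y_i/M$. For $u\ge2$ we have $\exp(1/u)-1\le1/(u-1)$, so
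$$\mathbb E\exp(Y_{i-1}/u)\le\mathbb E\exp(Y_i/(u-1)).$$
Starting from $u=2J$ gives $\mathbb E\exp(Y_j/(2J))\le\exp(1/J)\le3$. Hence $\Pr[Y_j>X_0]\le3\exp(-4\lambda)$. There are at most $2^{\lambda+1}$ suffixes and $M\le2^\lambda$ values $z$. By the union bound, condition 1 fails in some layer only with negligible probability.

Now fix $s\ne s'$. Let $i$ be the last layer in which they differ, and let $c'$ be the symbol of $s'$ in that layer. Fix all of $\pi$ except the entries $\pi(i,\cdot,c')$, and assume condition 1 for layer $i$. The map $H_s$ is now determined.

Partition the starting values $y$ into sets $G_u$, according to the value $u$ that $s'$ reaches just before layer $i$. The set $G_u$ contains a solution of $H_s(y)=H_{s'}(y)$ only if $\pi(i,u,c')$ belongs to a fixed set of at most $|G_u|X_0$ values. These events are independent, and their probabilities sum to at most $X_0$. By the Chernoff bound, more than $6X_0$ of them occur with probability at most $2^{-6X_0}$. This remains negligible after summing over the at most $2^{2\lambda+2}$ pairs of suffixes.

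Finally, $H_{s'}$ is constant on $G_u$, so condition 1 gives $|G_u|\le X_0$. Thus there are at most $6X_0^2$ solutions. □

Let $R$ denote the set of cells revealed during the game. The next lemma is the central step.

**Lemma 4.2.** *If a player has at most $q$ failed tests, then $\mathbb E|R|\le8XJq/M+\mathrm{negl}$.*

*Proof.* Fix a cell $e$ in layer $j$. A test of $x,x'$ *touches* $e$ if $e$ lies on exactly one of the two paths, or if it lies on both and $x_{>j}\ne x'_{>j}$. We use three observations.

- Whether a test touches $e$ does not depend on $\pi(e)$. A test reveals $e$ exactly if it touches $e$ and succeeds.
- If a test does not touch $e$, its result depends on neither $\pi(e)$ nor $K_e$. Indeed, either both paths avoid $e$, or they coincide from $e$ onwards.
- Suppose that a test touches $e$, layer $j$ is tame, and all other entries of $\pi$ are fixed. Then the test succeeds for at most $X$ values of $\pi(e)$. The two cases of touching correspond to the two conditions of tameness.

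Stop the game just before $e$ would be revealed. Let $I_e$ indicate that this happens, and let $Z_e$ count the tests that touch $e$, including the stopping one.

The stopped game can be simulated with oracle access to $\Phi(K_e,\cdot)$, by choosing $\pi$ and all other keys oneself. Replace this oracle by a random function $\rho$, and call the result the *ideal game for $e$*. Since $Z_e$ is polynomially bounded, the replacement changes $\mathbb EI_e$ and $\mathbb EZ_e$ only negligibly. The bound is uniform in $e$, because a circuit may have the worst $e$ built in.

In the ideal game, consider an evaluation of a string $x$ whose path contains $e$. The terms of (2) before layer $j$ do not depend on $\pi(e)$. The remaining terms sum to
$$\rho'(x_{>j})=\rho(x_{>j})\oplus\psi(\pi(e),x_{>j}),$$
where $\psi$ is determined by the entries and keys of the later layers. For every choice of $\pi$ and the keys, $\rho'$ is a uniformly random function. We may therefore choose $\rho'$ in place of $\rho$, independently of everything else. After this change, no evaluation depends on $\pi(e)$.

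Fix the player's coins, $\rho'$, the keys, and all entries other than $\pi(e)$, with layer $j$ tame. Run the player while reporting failure for every test that touches $e$. This run does not depend on $\pi(e)$. Let $W_1,\dots,W_z$ be the sets of values of $\pi(e)$ for which its touching tests would succeed. Each has size at most $X$. The ideal game follows this run until the first index $i$ with $\pi(e)\in W_i$.

Let $w=|W_1\cup\dots\cup W_z|$. The conditional expectation of $I_e$ is $w/M$. Among the $w$ values in the union, the $k$th smallest stopping index is at least $k/X$. For each of the other values, $Z_e=z\ge w/X$. Hence the conditional expectation of $Z_e$ is at least
$$\frac1M\left(\frac{w^2}{2X}+(M-w)\frac wX\right)\ge\frac w{2X}.$$
By Lemma 4.1 and the comparison of the two games, it follows that in the real game
$$\Pr[e\in R]\le\frac{2X}{M}\,\mathbb EZ_e+\mathrm{negl}.$$

A failed test touches at most $2J$ cells. A successful test contributes to $Z_e$ only when it reveals $e$ for the first time. Thus $\sum_eZ_e\le2Jq+|R|$. Summing over the polynomially many cells gives
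$$\mathbb E|R|\le\frac{2X}{M}\bigl(2Jq+\mathbb E|R|\bigr)+\mathrm{negl}.$$
The lemma follows because $M\ge4X$ for large $n$. □

Conversely, a player cannot predict well without revealing many cells.

**Lemma 4.3.** *Every player guesses correctly with probability at most*
$$\frac12+\frac12\sqrt{\frac{2J\,\mathbb E|R|}{\Gamma M}}+\mathrm{negl}.$$

*Proof.* Let $j=\lceil J/2\rceil$, and let $x$ be the final challenge. Both $\Gamma^{j-1}$ and $\Gamma^{J-j}$ are at least $2^{\lambda/2}/\Gamma^2$, which is superpolynomial in $n$.

Fix a cell $e$ in layer $j$, and consider the event that $e\notin R$ and $e_j(x)=e$. In the ideal game for $e$, the suffix $x_{>j}$ has occurred in no evaluation, except with negligible probability. The label $\varphi(x)$ is then a fresh uniform bit. Thus this event contributes only negligibly to the player's advantage over $1/2$. By pseudorandomness the same holds in the real game. Summing over $e$, the advantage is at most $\frac12\Pr[e_j(x)\in R]+\mathrm{negl}$.

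For fixed $\pi$, put $p_e=\Pr_x[e_j(x)=e]$. Two distinct prefixes of length $j-1$ reach the same value with probability at most $J/M$ over $\pi$. Indeed, they use different cells at their last differing symbol, and each layer with different cells merges them with probability $1/M$. Hence
$$\mathbb E\sum_ep_e^2\le\frac1\Gamma\left(\Gamma^{-(j-1)}+\frac JM\right)\le\frac{2J}{\Gamma M}.$$
By the Cauchy–Schwarz inequality,
$$\Pr[e_j(x)\in R]=\mathbb E\sum_{e\in R}p_e\le\Bigl(\mathbb E|R|\cdot\mathbb E\sum_ep_e^2\Bigr)^{1/2},$$
which proves the claim. □

We can now prove the lower bound.

**Theorem 4.4.** *Let $r\ge2$, and let $\Phi$ be a function in NC¹ with a secure parameter $\lambda(n)$ satisfying $\lambda^b\le n$, where $b$ is the constant of Section 3. Consider a learner over $\Sigma_r$, possibly nonuniform, and let $n$ be sufficiently large and $n\le d\le n^r$.*

*If the learner asks at most $q$ dead queries on input $(n,d,\lambda^b)$, then there are an $(n,d)$-language and a distribution on live trees of size at most $\lambda^b$ for which its error is at least*
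$$\frac12-\sqrt{\frac{q\lambda^b}{nd}}-\mathrm{negl}.$$

*Proof.* By Lemmas 3.1, 3.3, 4.2, and 4.3, the error averaged over $U$ is at least
$$\frac12-\sqrt{\frac{4XJ^2q}{\Gamma M^2}}-\mathrm{negl}.$$
We have $XJ^2=O(\lambda^6)$ and $LJ\le\lambda^{a+2}$. Moreover,
$$\Gamma M^2\ge\frac{nd}{16^r(200LJ)^2}.$$
The expression under the root is therefore $O(q\lambda^{2a+10}/(nd))$, which is at most $q\lambda^b/(nd)$ for large $n$. Some $U$ gives at least the average error. □

An *exact learner* uses membership and equivalence queries. We allow its hypotheses to have any representation that can be evaluated in polynomial time.

**Corollary 4.5.** *Suppose that NC¹ contains a pseudorandom function, and let $r\ge2$ and $0<\varepsilon<1$. For all sufficiently large $n$ and all $n\le d\le n^r$, every successful learner over $\Sigma_r$ asks at least $dn^{1-\varepsilon}$ dead queries in the worst case over $(n,d)$-languages. So does every polynomial-time exact learner. This holds even if examples and counter-examples have size at most $n^\varepsilon$.*

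*If the function is subexponentially secure, the bound is $nd/(\log n)^{O(1)}$, with examples and counter-examples of size $(\log n)^{O(1)}$.*

*Proof.* By Theorem 4.4, error at most $1/3$ requires $q\ge nd/(37\lambda^b)$. Take $\lambda=\lceil n^{\varepsilon/(2b)}\rceil$ in the first case, and a suitable power of $\log n$ in the second.

An exact learner is converted into a successful one as in [Ang]. Each hypothesis is checked on polynomially many fresh examples. A misclassified example serves as the counter-example, and a hypothesis that passes the check is output. This adds no membership queries. □

For counter-examples of these sizes, the upper bound (1) is $(1+o(1))nd$. Thus, under the respective assumptions, the algorithm of [DH] is optimal within a factor $n^\varepsilon$ or $(\log n)^{O(1)}$.

## 5. Few Dead Queries or None

If tree automata can be learned from examples alone, there is no positive lower bound for the learners of Definition 2.2. We now show that, given one-way functions, this is the only way to save a power of $n$.

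We combine many independent learning problems into one automaton, so that a learner with few dead queries must solve most of them from examples. Additive fingerprints will guard against inconsistent copies. As in [AK], signatures will make consistent queries useless. We use the theorem of Rompel [Rom] that one-way functions yield signatures which are existentially unforgeable under adaptive chosen-message attacks.

Fix a ranked alphabet $\Delta$ and a size parameter $s$, which also serves as the security parameter. A *description* $K$ consists of a verification key together with the transition table and final states of an fta over $\Delta$. This fta has at most $s$ states and is made total by one additional state.

A *certificate* $w$ consists of

- the postorder code of a tree $u\in\mathrm T_\Delta$, padded with blanks to $s$ symbols,
- a signature of this code, and
- the gate values of a circuit that checks the code and the signature.

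It is *valid* for $K$ if the gate values are correct and the circuit accepts. Validity is expressed by a 3-CNF formula of polynomial size in the bits of $w$ and $K$.

We consider binary trees with inner symbol $f$ and leaves $(j,\alpha,\beta)\in[L]\times\{0,1\}^2$, where $L$ is chosen anew below. Such a tree is *complete* if its leaves have indices $1,\dots,L$ in order. Given positions $v_j$ and $\kappa_j$, it *carries* $(w,K)$ if it is complete and its $j$th leaf is $(j,w[v_j],K[\kappa_j])$ for all $j$.

**Lemma 5.1.** *One can construct $L$, the positions $v_j,\kappa_j$, and an fta $B$ in time polynomial in $s$, such that the following hold.*

1. *Whether $B$ is defined on a tree does not depend on the bits $\beta$. If it is defined, the leaf indices are consecutive and the state records their interval.*
2. *If $B$ is defined on a tree carrying $(w,K)$, it accepts exactly if $w$ is valid for $K$ and the fta in $K$ accepts the tree $u$ coded in $w$.*
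3. *From a valid $w$ one can compute in polynomial time the shape of a tree that carries $(w,K)$ and on which $B$ is defined.*

*Proof.* Use one segment of leaves for each of the $s$ symbols of the code. It lists the bits of that symbol, followed by the entire transition table. A last segment lists the final states and the literals of the 3-CNF formula.

A node of $u$ is represented by a left comb. This comb first joins the representations of the node's children, and then the leaves of its segment. A blank is treated as a unary symbol that leaves the state unchanged. The last segment is appended at the top.

Along a comb, $B$ collects the states computed for the children and reads the symbol. It is undefined unless the number of children equals the rank of the symbol. It then scans the table and retains the relevant entry. In the last segment, it records in two flags whether the computed state is final and whether all clauses hold.

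At any time it stores two indices, a bounded number of states, and $O(\log s)$ further bits. Hence it has polynomial size. Only indices, symbols, and the shape affect whether it is defined. Since a postorder code has a unique parse, the second claim follows as well. □

Let $P\ge\max(s,L)$ be a polynomial bound on the numbers of states and transitions of $B$. Given $0<\varepsilon\le1$, put $n=\lceil P^{4/\varepsilon}\rceil$ and $d=n^2$. Use the numerals of Section 3, and now let
$$\Gamma=\lfloor N^2/(2L)\rfloor.$$
Let $V$ be a vector space over $\mathbb F_2$ whose size $M$ is the largest power of two not exceeding $n/(4P)$.

Suppose that we have a description $K_g$ for each *block* $g\in[\Gamma]$. Independently for each block, choose *masks* $\mu_{g,j},\nu_{g,j}\in V$, for $j\in[L]$, uniformly subject to
$$\sum_j\mu_{g,j}=0,\qquad \sum_{j:\,v_j=v}\nu_{g,j}=0\quad\text{for every position }v. \tag{3}$$

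We define a combined fta over $\Sigma_2$. A *token* $(g,j,\alpha)$ is coded by two numerals below $h$. It evaluates to the state of $B$ for the leaf $(j,\alpha,K_g[\kappa_j])$, paired with the vector $\mu_{g,j}+\alpha\nu_{g,j}$.

The symbol $f$ acts as in $B$ and adds the vectors. A transition that completes the interval $1,\dots,L$ is kept only if the sum is zero. Final states are inherited from $B$, and $!$ acts as before. This fta has at most $n/4+PM+1\le n$ states and $n/4+N^2+PM^2+n\le d$ transitions.

A complete tree of tokens is *consistent* if all its tokens belong to one block and their bits are $w[v_j]$ for some $w$. By (3), its sum is zero.

In an inconsistent complete tree, every block that occurs contributes a uniform vector. Indeed, if the block occupies only some positions, it contributes a nonempty proper partial sum of its $\mu$-masks. If it occupies all positions, then for some $v$ it contributes a nonempty proper partial sum of the corresponding $\nu$-masks.

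During a run of a learner we mark blocks as *exposed*. Initially none is. Disregarding a symbol $!$ at the root, call a query *risky* if it is a complete inconsistent tree on which $B$ is defined and which contains a token of an unexposed block. If its sum is zero, it is *lucky*, and all its blocks become exposed. Otherwise it is dead.

**Lemma 5.2.** *Suppose that a learner receives consistent examples chosen independently of the masks, and asks at most $q=\lfloor dn^{1-\varepsilon}\rfloor$ dead queries. Then the expected number of exposed blocks is $o(\Gamma)$ as $s\to\infty$, uniformly in the descriptions and examples.*

*Proof.* Put $S=\lceil12q/M\rceil$. If there are $S$ lucky queries, the first $S$ of them occur among the first $q+S$ risky queries.

Fix a candidate set of $S$ positions, as well as the descriptions, examples, and coins. Replay the learner, answering "dead" to the risky queries at all other positions. At each chosen position, inspect the masks of the blocks involved and stop unless the sum is zero. Queries that are not risky can be answered without inspecting the masks of unexposed blocks.

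At each chosen position, some block involved has not been inspected before. Hence the sum is zero with conditional probability $1/M$. If the candidate set is the true one, the replay agrees with the actual run. The probability of $S$ lucky queries is therefore at most
$$\binom{q+S}{S}M^{-S}\le\left(\frac{3(q+S)}{SM}\right)^S\le2^{-S}=o(1).$$
Otherwise at most $LS$ blocks are exposed, and $LS/\Gamma=O(L^2Pn^{-\varepsilon})=O(1/P)$. □

It remains to place a given learning problem in a block that is unlikely to be exposed. We choose the other blocks by a minimax argument of the kind used for instance compression [Dru], and sparsify the resulting strategy as in [LY].

**Theorem 5.3.** *Suppose that one-way functions exist. The following are equivalent.*

1. *For some $\varepsilon>0$, there is a successful nonuniform learner over $\Sigma_2$ that asks at most $dn^{1-\varepsilon}$ dead queries.*
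2. *Over every fixed ranked alphabet, there is a successful nonuniform learner that asks no membership queries.*

*Proof.* Only the implication from 1 to 2 needs proof, and we may assume $\varepsilon\le1$. Fix $\Delta$ and a sufficiently large bound $s$ on the number of states and the size of examples. We run the given learner on input $(n,n^2,n)$, with $n$ as above. Complete trees of tokens have size $O(L\log n)\le n$. Let $T$, polynomial in $s$, bound the number of examples drawn.

An *instance* consists of an fta over $\Delta$ with at most $s$ states and a list of $100(T+1)^2$ trees of size at most $s$. Its distribution is uniform on the list. There are $2^{\mathrm{poly}(s)}$ instances.

Given instances $I_1,\dots,I_\Gamma$, generate independent signature keys and form the combined fta. To draw an example, choose a uniform block $g$ and a tree from $I_g$, sign the tree, and form the consistent tree of tokens given by Lemma 5.1.

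Let $p_g(I_1,\dots,I_\Gamma)$ be the probability that block $g$ remains unexposed and the output classifies a fresh example of that block correctly. Since the learner is successful, Lemma 5.2 gives
$$\frac1\Gamma\sum_gp_g(I_1,\dots,I_\Gamma)\ge\frac23-o(1). \tag{4}$$

Consider the following finite zero-sum game. One side chooses an instance $I$. The other chooses a *strategy*, consisting of a block $g$ and instances for all other blocks, and receives $p_g$ with $I_g=I$.

Against any distribution on instances, the second side can choose $g$ uniformly and draw the other instances independently from that distribution. By (4), its expected payoff is at least $2/3-o(1)$. By the minimax theorem, one distribution on strategies attains this payoff against every instance. By Hoeffding's inequality and a union bound, there is a list of polynomially many strategies with average payoff at least $0.65$ against every instance. This list is the advice.

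The new learner picks a strategy from the list at random and places its unknown target in block $g$. It generates all masks and signature keys, and simulates the given learner, using its own examples for block $g$. If $g$ becomes exposed, it stops and outputs an arbitrary circuit.

Until then, it can answer every query directly, except for consistent queries in block $g$ on which $B$ is defined. Such a query is live, and its membership is determined as follows.

- If it is topped by $!$, it is accepted.
- Otherwise, if its certificate is invalid, it is rejected.
- If its certificate is valid and its code has been signed before, its label is known from an example.
- In the remaining case it contains a forged signature, and the simulation stops. This has negligible probability.

The output circuit signs its input, builds the tree of tokens for block $g$, and applies the simulated hypothesis. On every instance it is correct with probability at least $0.65-o(1)$.

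Now consider an arbitrary distribution. Draw a list of $100(T+1)^2$ trees from it independently. Making $T+1$ uniform choices from this list differs from making $T+1$ independent draws only if a list position is repeated, which has probability at most $1/200$. The new learner therefore has error at most $0.4$ under every distribution.

Finally, a learner from examples with constant advantage under every distribution can be boosted to any constant accuracy in polynomial time [Sch]. This yields a successful learner without membership queries. □

## 6. Conclusion

Drewes and Högberg showed that a learner need not represent the transitions that involve the dead state. We have shown that, if NC¹ contains pseudorandom functions, an efficient learner must nevertheless reach that state nearly $nd$ times in the worst case. This holds at every density from $d=n$ to $d=n^r$. The cost is computational, since $O(d\log n)$ equivalence queries with arbitrary hypotheses contain enough information. Given one-way functions, saving a power of $n$ on all automata would allow a nonuniform learner to dispense with membership queries altogether.

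The results have three limitations. Both constructions use binary symbols, so they give no bound for string automata. A polylogarithmic factor separates Corollary 4.5 from (1) even under subexponential security. Finally, the learner in Theorem 5.3 needs advice. It would be interesting to know whether that advice, or the assumption of one-way functions, can be removed.
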